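# A Short Correctness Proof for the Query Rewriting Algorithm XRewrite

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query posed to a database and an ontology can often be answered by rewriting it and evaluating the result on the database alone. The algorithm XRewrite of Gottlob, Orsi and Pieris does this for conjunctive queries and finite sets of tuple-generating dependencies (TGDs) in a standard normal form. Their main theorem states that it is sound and complete for every such set. We give a short, self-contained proof of this theorem. By considering a generated query with the fewest atoms, we avoid the sequence of unifications constructed in the original proof. We also reprove termination for linear TGDs. For sticky TGDs the algorithm, read literally, may run forever. We prove that it terminates, and remains sound and complete, if atoms that are duplicates up to unshared variables are deleted.

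## 1. Introduction

### 1.1 Ontological Queries and Their Rewritings

An ontological database consists of stored facts $D$ and a set $\Sigma$ of rules, here TGDs, from which further facts follow. The answers to a conjunctive query (CQ) $q$ are the tuples that it returns in all models of $D$ and $\Sigma$. A *perfect rewriting* is a query, independent of $D$, that returns exactly these tuples on $D$ itself. When it is a finite union of CQs (UCQ), an ordinary database system can evaluate it.

### 1.2 Aims and Objectives

XRewrite [Gottlob et al. 2014] closes $q$ under two operations. A *rewriting step* applies a TGD backwards. A *factorization step* merges query atoms in order to enable a rewriting step. Both steps use most general unifiers (MGUs), and factorization is tightly restricted so that few useless queries arise. The main theorem says that the resulting union, finite or not, is a perfect rewriting despite these restrictions. Our aim is a simpler proof of this theorem, for the same algorithm.

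### 1.3 The Existing Proof

The original proof [Gottlob et al. 2014, Section 4.5 and Appendix B.2] first invokes the universality of the chase. For soundness, it constructs homomorphisms into the chase by induction on rewriting steps. For completeness, it undoes the chase steps one at a time. The difficulty is that the TGD to be undone need not be applicable to the query at hand. An auxiliary claim therefore partitions the relevant query atoms into blocks, factorizes the blocks in turn, and carries a homomorphism through the resulting chain of MGUs.

### 1.4 Summary of Contributions

As in the original paper, sets of TGDs are finite and in normal form.

1. We prove that XRewrite is sound and complete for every such set (Theorem 4.8). The key observation is that a *smallest* generated query that returns a given answer needs no factorization before a chase step is undone. The partition and the chain of MGUs disappear. The only calculation with unifiers in this proof is a two-line lemma, and the universality of the chase is not needed.

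2. We prove termination for linear TGDs. The termination claim for sticky TGDs does not hold for the pseudocode as printed (Example 4.1). We prove it for a variant that deletes duplicate atoms (Theorem 4.4). The correctness proof covers both versions and does not depend on termination.

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the terminology. Section 4 recalls the algorithm and contains the proofs. Section 5 concludes.

## 2. Related Work on Query Rewriting

Alternating backward rule application with the merging of atoms is the basis of the PerfectRef algorithm for DL-Lite [Calvanese et al. 2007]. PerfectRef may merge any two unifiable atoms. It also writes all unshared variables as one anonymous symbol, and our deletion of duplicates is this convention. Linear and sticky TGDs are studied by Calì et al. [2012a; 2012b], who prove their first-order rewritability.

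Proving completeness by undoing the last chase step is a standard idea, and we keep it. The shortest version known to us is sketched by Marnette [2012, Theorem 1]. His calculus may identify arbitrary variables, so a query can simply be replaced by its homomorphic image. XRewrite does not permit this move, and our choice of a smallest query takes its place. The piece-unifiers of Salvat and Mugnier [1996] and König et al. [2015] combine merging and rewriting in one operation. To transfer their completeness to XRewrite, one still has to decompose a piece-unifier into permitted steps.

Lemma 4.5 is the familiar observation behind the lifting of resolution proofs [Robinson 1965]. The termination argument follows Gottlob et al. [2014, Section 4.3], whose invariant is that newly introduced variables occur only once. We add a condition on positions, which justifies the appeal to stickiness in the inductive step. Marnette [2012] counts variables in a similar way, after transforming the TGDs.

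## 3. Definitions and Background

### 3.1 Technical Definitions

**Instances.** We fix a finite schema $\mathcal R$. A *term* is a constant, a null or a variable. A *position* $r[i]$ is the $i$-th argument place of a predicate $r$. An *instance* is a set of atoms without variables, and a *database* is a finite instance without nulls.

**Substitutions.** A *substitution* maps variables to terms and fixes constants and nulls. It *unifies* a set $T$ of atoms if it sends them all to the same atom. A unifier $\gamma$ is an *MGU* if every unifier has the form $\theta\circ\gamma$. MGUs are unique up to *renaming*, by which we always mean bijective renaming of variables.

For a unifiable set $T$ without nulls, an MGU is obtained as follows. A *column* is the set of terms that the atoms of $T$ have at one position. Merge overlapping columns into *classes*. Send each class to one of its members, which must be the constant if there is one, and fix all other variables.

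**Queries.** A CQ $p$ has the form $\mathit{out}(\mathbf u)\leftarrow \mathit{body}(p)$. Here $\mathbf u$ is a tuple of terms, the body is a finite set of atoms, and no nulls occur. Let $\mathbf t$ be a tuple of constants. A *match of $p$ for $\mathbf t$ in $I$* is a substitution $g$ with $g(\mathit{body}(p))\subseteq I$ and $g(\mathbf u)=\mathbf t$. This makes sense even if a variable of $\mathbf u$ is absent from the body.

We write $p(I)$ for the set of tuples that have a match. For a possibly infinite set $Q$ of CQs, let $Q(I)=\bigcup_{p\in Q}p(I)$. Two queries are *equivalent* if they have the same answers on all instances. A variable is *shared* in $p$ if it occurs at least twice in $p$, counting occurrences in $\mathbf u$.

**TGDs.** A TGD $\sigma$ in *normal form* is an implication from a finite set of atoms $\mathit{body}(\sigma)$ to a single atom $\mathit{head}(\sigma)$. Constants may occur in it, but nulls may not. The body variables are universally quantified. The head may contain one further variable, which is existentially quantified and occurs once, at a position denoted $\pi_\exists(\sigma)$.

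XRewrite is defined for TGDs of this form, and we consider no others. Any finite set of TGDs can be normalized using auxiliary predicates, while preserving linearity, stickiness and query answers over the original schema [Gottlob et al. 2014, Section 3.3 and Appendix A.1].

For a database $D$ and a finite set $\Sigma$ of TGDs, let
$$\mathit{ans}(q,D,\Sigma)=\bigcap\{\,q(I)\mid I\supseteq D,\ I\models\Sigma\,\}.$$

**The Chase.** Let $\sigma\in\Sigma$, and let $\mu$ be a substitution with $\mu(\mathit{body}(\sigma))\subseteq I$. Suppose that $\mu$ sends the existential variable of $\sigma$, if any, to a null that does not occur in $I$. Passing from $I$ to $I\cup\{\mu(\mathit{head}(\sigma))\}$ is a *chase step*.

Starting from $D$, treat each mapping of a TGD body into the current instance once, in the order in which these mappings become available. This gives a finite or infinite sequence $D=I_0\subseteq I_1\subseteq\cdots$. Its union $\mathit{chase}(D,\Sigma)$ satisfies $\Sigma$, since every such mapping is eventually treated.

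### 3.2 Linear and Sticky TGDs

The set $\Sigma$ is *linear* if every body consists of one atom.

Stickiness is defined by marking body variables, separately in each TGD. Call a set of positions *marked* if it is empty, or if some body atom of $\Sigma$ has marked variables at all of these positions. Subsets of marked sets are thus marked. Take the least marking such that

> a body variable is marked whenever its positions in the head of its TGD form a marked set.

This is the procedure SMarking of Gottlob et al. [2014], stated for the normal form. The set $\Sigma$ is *sticky* if no marked variable occurs twice in the body of its TGD.

## 4. UCQ Rewriting

Throughout this section, $q$ is a CQ and $\Sigma$ is a finite set of TGDs in normal form, both over $\mathcal R$.

### 4.1 An Informal Description

Consider the TGD and the query
$$\sigma:\ u(X)\to\exists Z\,r(X,Z),\qquad q:\ \mathit{out}(A)\leftarrow r(A,V),\,r(B,V),\,v(B).$$
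On $D=\{u(c),v(c)\}$, a chase step adds $r(c,z)$, after which $q$ returns $c$. We cannot undo this step by applying $\sigma$ backwards to $q$, because the variable $V$ at the existential position is shared.

However, the null $z$ occurs in only one atom, so the match sends both atoms containing $V$ to that atom. Merging them gives the smaller query $\mathit{out}(A)\leftarrow r(A,V),v(A)$, which also returns $c$. It can be rewritten to $\mathit{out}(A)\leftarrow u(A),v(A)$, which returns $c$ on $D$.

In general, an obstacle to rewriting yields a smaller query with the same answer. A smallest query therefore meets no obstacle.

### 4.2 The Algorithm XRewrite

Let $p$ be a CQ, let $S\subseteq\mathit{body}(p)$ be nonempty, and let $\sigma\in\Sigma$ be renamed to have no variable in common with $p$.

**Rewriting Step.** The TGD $\sigma$ is *applicable* to $S$ if $S\cup\{\mathit{head}(\sigma)\}$ is unifiable and, in case $\pi_\exists(\sigma)$ exists, every atom of $S$ has an unshared variable at that position. The step produces $\gamma(p[S/\sigma])$. Here $\gamma$ is an MGU of $S\cup\{\mathit{head}(\sigma)\}$, and $p[S/\sigma]$ is $p$ with $S$ replaced by $\mathit{body}(\sigma)$.

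**Factorization Step.** The set $S$ is *factorizable* with respect to $\sigma$ if $|S|\geq2$, $S$ is unifiable, $\pi_\exists(\sigma)$ exists, and some variable occurs at $\pi_\exists(\sigma)$ in every atom of $S$ and nowhere else in $\mathit{body}(p)$. The step produces $\gamma(p)$, where $\gamma$ is an MGU of $S$.

> **Algorithm XRewrite.** Store $q$ with label $\mathsf r$. In each round, apply all possible steps to every stored query that has not yet been explored.
>
> - Store the result of a rewriting step with label $\mathsf r$, unless a renaming of it is already stored with label $\mathsf r$.
> - Store the result of a factorization step with label $\mathsf f$, unless a renaming of it is already stored.
>
> When all stored queries have been explored, return those labeled $\mathsf r$.

The original algorithm prescribes particular MGUs for sticky inputs. We allow any choice.

The *pattern* of a body atom is obtained by replacing its unshared variables with $\star$. Two distinct body atoms with the same pattern are *twins*. Deleting one of two twins gives an equivalent query, because its unshared variables can copy their values from the other twin. Let XRewrite° be the variant that, after each step, deletes twins one at a time from the result until none remain.

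For a run of either algorithm, terminating or not, let $Q$ be the set of all queries ever stored. Let $q_\Sigma\subseteq Q$ consist of those labeled $\mathsf r$. Each round is finite, so every stored query is eventually explored. Hence:

> **Closure.** If a step applied to a member of $Q$ produces $p'$, then $Q$ contains a query that is equivalent to $p'$ and has no more atoms than $p'$.

### 4.3 Termination of XRewrite

We first explain why twins have to be deleted in the sticky case.

**Example 4.1.** The TGD $s(X,Y),r(W)\to s(Y,X)$ forms a sticky set, since only $W$ is marked. Start from $\mathit{out}(A,B)\leftarrow s(A,B)$. After $n$ rewriting steps, the body consists of one $s$-atom and the atoms $r(W_1),\dots,r(W_n)$. No two of these queries are renamings of each other, so XRewrite does not terminate. The count in [Gottlob et al. 2014, Section 4.3] treats the atoms $r(W_i)$ as a single atom $r(\star)$. XRewrite° makes this identification part of the algorithm. ∎

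**Definition 4.2 (Anchors).** Let $K$ be a set of variables of a CQ $p$, and call the other variables of $p$ *loose*. We say that $K$ *anchors* $p$ if each loose variable occurs only once in $p$ and, in each body atom, the positions of the loose variables form a marked set.

**Lemma 4.3.** *Let $\Sigma$ be sticky. If $p$ is anchored by at most $k$ variables, then so is every query obtained from $p$ by a rewriting step, a factorization step or the deletion of an atom.*

*Proof.* Let $K$ anchor $p$. We show that the result is anchored by the members of $K$ that occur in it. This is clear for a deletion. For a step, we may choose the MGU, since the statement is invariant under renaming. Represent each class by a constant if possible, and otherwise by a member of $K$ if possible. Call the remaining classes *free*. Loose variables outside $S$ lie in no class and are unaffected. Each loose variable of $S$ lies in just one column.

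In a factorization step, a free class is therefore a single column of loose variables. Its representative occurs once, in the atom to which $S$ collapses, at a position that held a loose variable in every atom of $S$. Both conditions are preserved.

In a rewriting step, each column has just one term from $\mathit{head}(\sigma)$. A free class thus consists of one variable $V$ of $\sigma$, which we take as its representative, and of loose variables. In any atom of $S$, these loose variables fill all the head positions of $V$. Those positions therefore form a marked set, and $V$ is marked if it occurs in $\mathit{body}(\sigma)$. Body variables absent from the head lie in no class and are also marked. So every new loose variable is a marked variable of $\sigma$, standing only where it stands in $\mathit{body}(\sigma)$. This gives the condition on positions, and stickiness gives the single occurrence. ∎

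**Theorem 4.4.** *The following hold.*

1. *If $\Sigma$ is linear, then XRewrite and XRewrite° terminate.*
2. *If $\Sigma$ is sticky, then XRewrite° terminates, and XRewrite stores only finitely many queries up to equivalence.*

*Proof.* Up to renaming, a query is stored at most twice, and all its constants come from $q$ and $\Sigma$. For termination it thus suffices to bound the number of atoms of the stored queries. If $\Sigma$ is linear, no step increases this number.

Let $\Sigma$ be sticky, and let $k$ be the number of variables of $q$. These variables anchor $q$. By Lemma 4.3, every stored query has at most $k$ shared variables, and this remains true when twins are deleted. Such a query has at most $|\mathcal R|(k+c+1)^w$ patterns, where $c$ counts the constants of $q$ and $\Sigma$, and $w$ is the maximum arity. If it has no twins, the same bound holds for its atoms. Since deleting twins preserves equivalence, both assertions of (2) follow. ∎

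### 4.4 Correctness of XRewrite

We no longer assume that $\Sigma$ is linear or sticky, and we use nothing from Section 4.3. The first lemma lets us treat an MGU as a condition on matches.

**Lemma 4.5.** *Let $\gamma$ be an MGU of a set $T$ of atoms without nulls, and let $p$ be a CQ. Then $\mathbf t\in\gamma(p)(I)$ if and only if some match of $p$ for $\mathbf t$ in $I$ unifies $T$.*

*Proof.* If $\theta$ is a match of $\gamma(p)$, then $\theta\circ\gamma$ is a match of $p$ that unifies $T$. Conversely, a match of $p$ that unifies $T$ has the form $\theta\circ\gamma$, and $\theta$ is then a match of $\gamma(p)$. ∎

We now show that $Q$ agrees with $q$ on models of $\Sigma$, and that chase steps do not change the answers to $Q$.

**Lemma 4.6.** *If $I\models\Sigma$, then $Q(I)=q(I)$.*

*Proof.* Since $q\in Q$, it suffices to show that no step creates a new answer on $I$. For a factorization step, this follows from Lemma 4.5.

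For a rewriting step, let $\mathbf t\in\gamma(p[S/\sigma])(I)$. By Lemma 4.5, some match $g$ of $p[S/\sigma]$ for $\mathbf t$ in $I$ sends all of $S$ to $g(\mathit{head}(\sigma))$. Since $I\models\sigma$, some atom $\underline a\in I$ differs from $g(\mathit{head}(\sigma))$ at most at $\pi_\exists(\sigma)$. The atoms of $S$ have unshared variables at that position. By redefining $g$ on these variables, we send $S$ to $\underline a$ and leave the image of the rest of $p$ unchanged. Hence $\mathbf t\in p(I)$. ∎

**Lemma 4.7.** *If $J$ is obtained from $I$ by a chase step, then $Q(J)=Q(I)$.*

*Proof.* Write $J=I\cup\{\underline a\}$, where $\underline a=\mu(\mathit{head}(\sigma))$. Clearly $Q(I)\subseteq Q(J)$. Given $\mathbf t\in Q(J)$, choose $p\in Q$ **with the fewest atoms** such that $\mathbf t\in p(J)$. Let $g$ be a corresponding match, and let $S$ be the set of body atoms that $g$ sends to $\underline a$. If $S$ is empty, then $\mathbf t\in p(I)$ and we are done.

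Otherwise, rename $\sigma$ apart from $p$, and let $g$ agree with $\mu$ on the variables of $\sigma$. Then $g$ unifies $S\cup\{\mathit{head}(\sigma)\}$ and is a match of $p[S/\sigma]$ for $\mathbf t$ in $I$. If $\sigma$ is applicable to $S$, Lemma 4.5 and Closure give $\mathbf t\in Q(I)$.

Suppose that it is not. Then some atom of $S$ has a constant or a shared variable $V$ at $\pi_\exists(\sigma)$. Its image $g(V)$ is the fresh null, which does not occur in $\mathbf t$, and occurs in $J$ only at position $\pi_\exists(\sigma)$ of $\underline a$. Thus $V$ is a shared variable, all of whose occurrences are at $\pi_\exists(\sigma)$ in atoms of $S$. The atoms containing $V$ are at least two in number and are unified by $g$, so they form a factorizable set. Factorizing it gives a query with fewer atoms, which still returns $\mathbf t$ on $J$ by Lemma 4.5. By Closure, this contradicts the choice of $p$. ∎

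The main theorem follows.

**Theorem 4.8.** *Let $q$ be a CQ and $\Sigma$ any finite set of TGDs in normal form. For every run of XRewrite or XRewrite°, terminating or not, and every database $D$,*
$$q_\Sigma(D)=\mathit{ans}(q,D,\Sigma).$$

*Proof.* By Lemma 4.5, every answer to a query labeled $\mathsf f$ is an answer to the earlier stored query from which it came. Going back until we reach a query labeled $\mathsf r$ shows that $q_\Sigma(D)=Q(D)$.

For every model $I\supseteq D$ of $\Sigma$, Lemma 4.6 gives
$$Q(D)\subseteq Q(I)=q(I).$$
For the model $I=\mathit{chase}(D,\Sigma)$, the inclusion is an equality. Indeed, every match in it is a match in some $I_n$, and $Q(I_n)=Q(D)$ by Lemma 4.7. Hence $Q(D)$ is the intersection of the sets $q(I)$, which is $\mathit{ans}(q,D,\Sigma)$. ∎

Together with Theorem 4.4, this shows that a perfect rewriting in the form of a finite UCQ is computed by XRewrite for linear TGDs, and by XRewrite° for linear or sticky TGDs.

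## 5. Conclusions

The correctness of XRewrite for TGDs in normal form rests on two facts: the generated union agrees with the input query on models, and it is invariant under chase steps. Choosing a smallest query proves the second fact without constructing a sequence of factorizations. The argument uses nothing about twins except that deleting one preserves equivalence and does not enlarge the query. It therefore applies unchanged if each generated query is replaced by any equivalent subquery, such as its core.
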